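# On Screening and Conditioning Before Multiple Testing: Benjamini–Hochberg Is a Uniform Improvement in Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional selective inference uses the data to select promising hypotheses, and then tests these with $p$-values adjusted for the selection. Every such method is known to be matched by some unconditional method, but the general argument for this takes the second method equal to the first. We show that the ordinary Benjamini–Hochberg (BH) procedure is already better. For independent tests with monotone likelihood ratios and uniform null $p$-values, the rejected set of BH on the full data stochastically contains that of any procedure that screens the hypotheses and applies BH to selection-adjusted $p$-values. The result is exact for every number of hypotheses, every level and every configuration of effects. It covers thresholding, selection of winners, data splitting and data carving. With optimally adjusted $p$-values, the rejected set decreases stochastically as the screening becomes stricter. The corresponding statement for Holm's procedure is false. For dependent data in exponential families we give a recipe that applies to any selection rule and improves all common error rates and power together.

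## 1 Introduction

An analyst facing many hypotheses is often advised to discard the unpromising ones first. Conditional selective inference makes this legitimate: the remaining hypotheses are tested conditionally on their selection, either on a separate part of the data (Cox, 1975) or on whatever information the selection has left (Fithian et al., 2014; Lee et al., 2016). The multiplicity correction becomes milder, but the $p$-values become larger. It is not obvious which effect prevails.

Goeman and Solari (2022) proposed to judge selection, conditioning and error control as a single method, by its final rejected set. They observed that a method without selection and conditioning is then always at least as good. As they point out, this is mathematically trivial, since the conditional method is itself such a method. They constructed true improvements under several conditions, but had no general recipe. Their examples suggest something much stronger, namely that the classical procedures, unmodified, are more powerful than their conditional counterparts.

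The existing evidence for this is numerical or asymptotic. Skol et al. (2006) calculated that joint analysis is more efficient than replication in two-stage genetic studies. Guo and Romano (2017) obtained no asymptotic gain over Bonferroni from splitting the sample. Zhao et al. (2019, Theorem 1) gave asymptotic bounds on the ratio of conditional to unconditional Bonferroni $p$-values. Goeman and Solari (2022, Section 9) noted that, with a fixed threshold, the unconditional procedure wins whenever more hypotheses are selected than expected under the global null. Otherwise the conditional procedure can win, and with sparse or weak signals this second case occurs about half of the time.

In this paper we settle the comparison exactly for the procedure of Benjamini and Hochberg (1995), in the standard model of independent tests. BH on the full data is at least as good as screening followed by BH, for every increasing measure of power simultaneously (Theorem 1). The proof rests on an inequality that compares deleting a hypothesis with lowering the level (Lemma 2). We know of no earlier finite-sample result of this kind. We then turn to dependent data and arbitrary selection rules, for which we give a general recipe for improvement (Theorem 2).

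## 2 Screening and conditioning: basics

Let $U=\{1,\ldots,m\}$ index the hypotheses, and fix $0<\alpha<1$. The data $X_1,\ldots,X_m$ are independent, and $X_j$ includes any auxiliary randomization used for hypothesis $j$. The law of $X_j$ is $\mu_j$, and $H_j$ states that $\mu_j=\mu_j^0$. From $X_j$ we calculate the usual $p$-value $P_j$ and a screening score $Y_j$. Both take values in $(0,1)$ and are uniform under $\mu_j^0$. The experiments may differ between hypotheses.

**Condition 1.** $d\mu_j/d\mu_j^0=f_j(P_j)$ for some nonincreasing function $f_j$.

**Condition 2.** For every $b$, the probability $G_{j,\lambda}(b)=\mu_j^0(P_j\le b\mid Y_j<\lambda)$ is nonincreasing in $\lambda\in(0,1]$.

Condition 1 is the monotone likelihood ratio property; the $f_j$ are unknown and otherwise arbitrary. Condition 2 says that the screening favors promising hypotheses. It is the left-tail dependence of Esary and Proschan (1972), and it holds if, under $\mu_j^0$, $P_j$ is stochastically increasing in $Y_j$.

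Let $S_\lambda=\{j\colon Y_j<\lambda\}$, and let $\mathcal F_\lambda$ be generated by $S_\lambda$ and $(X_j)_{j\notin S_\lambda}$. A *cut-off* is a random variable $\Lambda\in(0,1]$ with $\{\Lambda\ge\lambda\}\in\mathcal F_\lambda$ for all $\lambda$. The selected set is $S=S_\Lambda$. Thus the analyst lowers the threshold, may inspect everything discarded, and stops at will, as in Zhao et al. (2019, Proposition 3). Fixed thresholds are cut-offs. So is the $(k+1)$th smallest score, which selects the best $k$ hypotheses.

*Selection-adjusted $p$-values* have the form $P_{j|S}=p_j(X_j)$, $j\in S$. The function $p_j$ may depend on $\mathcal F_\Lambda$, and must satisfy
$$
\mu_j^0(p_j\le u\mid Y_j<\Lambda)\le u,\qquad 0\le u\le1, \tag{1}
$$
with $p_j$ and $\Lambda$ held fixed. One choice is the *carved* $p$-value $G_{j,\Lambda}(P_j)$.

Let $R_\Lambda$ be the set rejected by BH at level $\alpha$ applied to $(P_{j|S})_{j\in S}$. We write $R^*_\Lambda$ if the carved $p$-values are used. These procedures control the false discovery rate (FDR) conditionally on $S$. Let $R_{\mathrm{BH}}=R_1^*$ be the set rejected by BH at level $\alpha$ applied to $P_1,\ldots,P_m$. It controls FDR unconditionally.

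## 3 Main result

For random subsets of $U$, write $R\preceq R'$ if $\mathrm E\varphi(R)\le\mathrm E\varphi(R')$ for every $\varphi$ that is nondecreasing with respect to inclusion. Equivalently, the two sets can be constructed on one probability space with $R\subseteq R'$ surely (Strassen, 1965). This is the uniform improvement of Goeman and Solari, taken in distribution.

**Theorem 1.** *Assume Conditions 1 and 2. For all cut-offs $\Lambda\le\Lambda'$ and all selection-adjusted $p$-values,*
$$
R_\Lambda\preceq R^*_\Lambda\preceq R^*_{\Lambda'}\preceq R_{\mathrm{BH}}.
$$
*If $\Lambda<1$ surely, then $\mathrm P(i\in R_\Lambda)<\mathrm P(i\in R_{\mathrm{BH}})$ for every $i$ with $\mathrm P(P_i>\alpha)>0$.*

In words, BH makes stochastically more true discoveries. It is at least as likely to find any given signal, all of a given set of signals, or at least one of them. The conclusion also applies if the selected hypotheses are tested by a procedure that never rejects more than BH, such as those of Bonferroni, Holm or Hochberg. The proof is in Sections 5 and 6.

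## 4 Examples: thresholds, winners, splitting and carving

**Thresholds.** If $Y_j=P_j$, then $G_{j,\lambda}(b)=\min(1,b/\lambda)$ and Condition 2 holds. The carved $p$-values are $P_j/\lambda$. This is the method of Zhao et al. (2019) and Ellis et al. (2020), and it is also polyhedral inference for the lasso with an orthonormal design. The inclusion in Theorem 1 cannot hold for every outcome. For $m=2$ and $\lambda>\max(\alpha,1/2)$, the conditional procedure rejects $H_1$ when $\alpha/2<P_1\le\lambda\alpha$ and $P_2>\lambda$, and BH does not.

**Winners.** With $Y_j=P_j$ and $\Lambda=P_{(k+1)}$, the $k$ winners are tested using $P_j/P_{(k+1)}$. For $k=1$ this is Procedure A of Goeman and Solari (2022, Section 7), who found BH more powerful in a simulation. Theorem 1 proves this for all alternatives with nonincreasing $p$-value densities. The example also shows that the theorem is sharp. Under the global null, both procedures make a rejection with probability exactly $\alpha$ (Simes, 1986), so the theorem fails if BH is run at any lower level.

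**Splitting and carving.** Suppose two parts of the sample give independent statistics $Z_j'\sim\mathcal N(\sqrt\tau\,\theta_j,1)$ and $Z_j''\sim\mathcal N(\sqrt{1-\tau}\,\theta_j,1)$, and we test $\theta_j=0$ against $\theta_j>0$. Let $Y_j$ be the $p$-value of $Z_j'$, and $P_j$ that of $Z_j=\sqrt\tau Z_j'+\sqrt{1-\tau}Z_j''$. Both conditions hold. Data splitting takes $P_{j|S}$ to be the $p$-value of $Z_j''$, and data carving takes $G_{j,\Lambda}(P_j)$. Selection after adding Gaussian noise has the same form. BH dominates all of these, whatever $\tau$ and the cut-off.

Two-sided tests are covered by identifying $(Z_j',Z_j'')$ with its negative. The likelihood ratio is then proportional to $\cosh(\theta_jZ_j)$, and under the null $|Z_j|$ is stochastically increasing in $|Z_j'|$.

## 5 Deleting a hypothesis or lowering the level

Discarding one of $k$ hypotheses raises the critical values of BH by the factor $k/(k-1)$. In this section we bound what is gained by that increase.

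For a finite family $z$ with values in $[0,\infty]$, let $\Gamma(z)$ be the largest index set $B$ with $z_j\le|B|$ for all $j\in B$. BH applied to $k$ $p$-values $\xi$ rejects $\Gamma(k\xi/\alpha)$. *Deleting* a coordinate means setting it to $\infty$, and $x^{-D}$ denotes $x$ with the coordinates in $D$ deleted. Two standard facts follow from the definition.

- **(F1)** Increasing coordinates can only shrink $\Gamma$. Deleting coordinates outside $\Gamma$ leaves it unchanged.
- **(F2)** $\Gamma(z)=B$ if and only if $z_j\le|B|$ for $j\in B$ and, for each $l$, the $l$th smallest coordinate outside $B$ exceeds $|B|+l$.

Put $h_0=1$ and $h_s(v)=v(v+s)^{s-1}$ for $s\ge1$. Then
$$
h_s'(v)=s\,h_{s-1}(v+1). \tag{2}
$$
The volume formula in the next proof is classical (Daniels, 1945).

**Lemma 1.** *Let $x_1,\ldots,x_s$ be independent with nonincreasing densities on $(0,\infty)$, and let $t\ge0$. Define*
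$$
w(y)=\mathrm P\big(t+l<x_{(l)}\le y\text{ for }l=1,\ldots,s\big).
$$
*For every integer $s'\ge s$, the ratio $w(y)/h_{s'}(y-t-s)$ is nonincreasing in $y>t+s$.*

*Proof.* The logarithmic derivative of $h_s$ at $v>0$ is $1/v+1-(v+1)/(v+s)$, which increases with $s$. It therefore suffices to take $s'=s$. The case $s=0$ is trivial.

Let $\Omega_s(y)=\{x_1<\cdots<x_s\le y\colon x_l>t+l\text{ for all }l\}$. By (2) and induction, its volume is $h_s(y-t-s)/s!$. The ratio is thus the mean, under the uniform law on $\Omega_s(y)$, of the joint density averaged over permutations of its arguments. That function is nonincreasing in each coordinate.

It remains to see that this uniform law is stochastically increasing in $y$. Its last coordinate has a density proportional to a fixed function truncated at $y$, so it increases stochastically with $y$. Given $x_s$, the other coordinates are uniform on $\Omega_{s-1}(x_s)$. Induction on $s$ completes the proof. ∎

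**Lemma 2.** *Let $k\ge2$ and $c=1-1/k$. Let $N$ and $Q$ be disjoint sets of sizes $n$ and $q$, and let $\varepsilon>0$ satisfy $n\le1/\varepsilon\le k-q$. Let $x=(x_j)_{j\in N}$ have independent coordinates with nonincreasing densities on $(0,\infty)$, and fix $z=(z_j)_{j\in Q}$. For nondecreasing $\varphi$, put $\psi(x)=\varphi(\Gamma(x,z))$. Then*
$$
\mathrm E\,\psi(x/c)\ \ge\ \mathrm E\Big[\psi(x)+\varepsilon\sum_{j\in N}\{\psi(x^{-j})-\psi(x)\}\Big]. \tag{3}
$$

*Proof.* We use induction on $n$. The case $n=0$ is trivial.

*Step 1: reduction.* Condition on $\Gamma(x,z)=B$, and write $r=|B|$. By (F2), the $x_j$ with $j\in B\cap N$ remain independent, with their densities truncated to $(0,r]$. By (F1), coordinates outside $B$ affect none of the values of $\psi$ in (3), and their summands vanish. The condition on $\varepsilon$ persists when $N$ and $Q$ shrink. We may therefore assume that $n\ge1$ and that all coordinates of $x$ and $z$ are at most $r=n+q\le k$. With the loss $\ell=\varphi(N\cup Q)-\psi\ge0$, the claim becomes
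$$
\mathrm E\,\ell(x/c)\le\varepsilon\sum_{j\in N}\mathrm E\,\ell(x^{-j}). \tag{4}
$$

*Step 2: induction.* Let $D=\{j\colon x_j>cr\}$. If $D=\emptyset$, then $\ell(x/c)=0$. In general $\ell(x/c)=\ell(x^{-D}/c)$, since coordinates above $r$ are never rejected. After any deletion, coordinates above $r-1$ are never rejected. As $cr\ge r-1$, we have
$$
\ell(x^{-(D\cup\{j\})})=\ell(x^{-j}),\qquad j\in N. \tag{5}
$$
Given $D\neq\emptyset$, the coordinates outside $D$ are independent with nonincreasing densities. The induction hypothesis for $N\setminus D$, together with (5), gives
$$
\mathrm E[\ell(x/c)\mid D]\le\mathrm E\Big[(1-\varepsilon n)\,\ell(x^{-D})+\varepsilon\sum_{j\in N}\ell(x^{-j})\Bigm|D\Big].
$$
Since $1-\varepsilon n\le\varepsilon(k-r)$, inequality (4) will follow from
$$
(k-r)\,\mathrm E[\ell(x^{-D});D\ne\emptyset]\le\sum_{j\in N}\mathrm E[\ell(x^{-j});D=\emptyset]. \tag{6}
$$
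This is trivial if $r=k$. Assume that $r<k$, so that $cr>r-1$.

*Step 3: proof of (6).* Let $g_j$ and $F_j$ be the density and distribution function of $x_j$, and put
$$
u_j(y)=\mathrm E\big[\ell(x^{-j});\ x_l\le y\text{ for all }l\in N\setminus\{j\}\big].
$$
The right-hand side of (6) is $\sum_jF_j(cr)u_j(cr)$. If $D\ne\emptyset$ and $x_j$ is the largest coordinate, then $\ell(x^{-D})=\ell(x^{-j})$ by (5). Hence
$$
\mathrm E[\ell(x^{-D});D\ne\emptyset]=\sum_{j\in N}\int_{cr}^rg_j(y)u_j(y)\,dy.
$$

We claim that $u_j(y)/h_{n-1}(y-r+1)$ is nonincreasing in $y>r-1$. To see this, split the expectation according to $C=\Gamma(x^{-j},0)\cap N$, where $z$ has been replaced by zeros. On each such event $\ell(x^{-j})$ depends only on $x_C$, by (F1). By (F2), the event requires that the coordinates in $C$ are at most $t=q+|C|$, and that the $l$th smallest of the other $s=n-1-|C|$ coordinates exceeds $t+l$ for each $l$. Since $t\le t+s=r-1<y$, independence shows that $u_j$ is a combination of functions $w$ from Lemma 1, with nonnegative coefficients not depending on $y$. The claim follows.

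Using the claim, the monotonicity of $g_j$, and (2), we obtain
$$
\int_{cr}^rg_ju_j\le g_j(cr)u_j(cr)\,\frac{-h_n(-r/k)}{n\,h_{n-1}(1-r/k)}=g_j(cr)u_j(cr)\,\frac{r(n-r/k)}{n(k-r)}.
$$
Now $n-r/k\le cn$ and $cr\,g_j(cr)\le F_j(cr)$. The last expression is therefore at most $F_j(cr)u_j(cr)/(k-r)$, which proves (6). ∎

Next, we let some hypotheses be deleted while the $p$-values of the others are inflated. Fix a nondecreasing $\varphi$. For $A\subseteq U$ and positive $a=(a_j)$, let $V(A,a)$ be the expected value of $\varphi$ when BH is applied to independent $\xi_j\sim\mathcal U(0,a_j)$, $j\in A$. We drop $a$ from the notation when it is fixed. Let $d_j\ge0$ be minus the right derivative of $V(A,a)$ with respect to $\log a_j$.

The function $V(A,\cdot)$ is a polynomial in the quantities $\min\{1,\alpha r/(|A|a_j)\}$, $r=1,\ldots,|A|$. It is therefore locally Lipschitz, and the chain rule holds for right derivatives along nondecreasing curves.

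**Lemma 3.** *For all $\rho\in[0,1]^A$,*
$$
\sum_{j\in A}\Big[\rho_j\{V(A\setminus\{j\})-V(A)\}-(1-\rho_j)d_j\Big]\le0. \tag{7}
$$
*The inequality is strict if $\varphi(R)=1_{\{i\in R\}}$ for some $i\in A$ with $a_i>\alpha$.*

*Proof.* The left-hand side is affine in $\rho$, so we may take $\rho$ to be the indicator of a set $N\subseteq A$. Let $Q=A\setminus N$, and let $k,n,q$ be the sizes of $A,N,Q$. The cases $k\le1$ and $n=0$ are immediate.

Otherwise, apply Lemma 2, given $\xi_Q$, with $\varepsilon=1/n$, $x=(k-1)\xi_N/\alpha$ and $z=(k-1)\xi_Q/\alpha$. Here $\Gamma(x^{-j},z)$ is BH on $A\setminus\{j\}$, and $\Gamma(x/c,z)$ is BH on $A$ applied to $(\xi_N,c\,\xi_Q)$. If $q=0$, this gives (7) directly. If $q\ge1$, it gives
$$
\frac1n\sum_{j\in N}V(A\setminus\{j\})\le v(c^{-q}), \tag{8}
$$
where $v(s)$ is $V(A,a)$ with $a_Q$ multiplied by $s^{-1/q}$.

The function $v$ is concave. Indeed, given $\xi_N$, the payoff as a function of $\xi_Q$ is a constant plus a nonnegative combination of indicators of decreasing sets $E\subseteq[0,\infty)^Q$. Let $e$ and $e_0$ be the radial functions of $E$ and of the box $\prod_{j\in Q}[0,a_j]$. In polar coordinates, $\mathrm P(s^{-1/q}\xi_Q\in E)$ is proportional to
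$$
\int\min\{s\,e(\omega)^q,\ e_0(\omega)^q\}\,d\omega,
$$
which is concave in $s$.

The left derivative of $v$ at 1 is $q^{-1}\sum_{j\in Q}d_j$. Bernoulli's inequality gives $c^q\ge n/k$, that is, $c^{-q}-1\le q/n$. Consequently,
$$
v(c^{-q})-V(A)\le\frac{c^{-q}-1}{q}\sum_{j\in Q}d_j\le\frac1n\sum_{j\in Q}d_j.
$$
Together with (8), this proves (7).

For strictness, note that $V(A)$ is positive and proportional to $1/a_i$ when $a_i>\alpha$. Thus $d_i=V(A)$, and the $i$th summand in (7) equals $-V(A)$ whatever $\rho_i$ is. We may therefore take $i\in Q$. If $n=0$ we are done. If $n\ge1$ and $q\ge2$, Bernoulli's inequality is strict.

If $n\ge1$ and $Q=\{i\}$, we show that (8) is strict. Choose $r\ge2$ with $\mathrm P(|\Gamma(x,0)|=r)>0$. Since $a_i>\alpha$ and $r\le k$, the independent event $r-1<z_i\le r$ also has positive probability. When both events occur, $\Gamma(x,z)=\Gamma(x,0)$, and deleting any of its other members removes $i$. The right-hand side of (4) is then $(r-1)/(k-1)$. The left-hand side is at most $\mathrm P(D\ne\emptyset)\le(r-1)/k$, which is smaller. ∎

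## 6 Power along the screening path

We now show that the power still available to the analyst is a supermartingale as the threshold falls. Running the threshold downwards is a familiar device for proving FDR control (Storey et al., 2004); here we apply it to power.

*Proof of Theorem 1.* Fix a nondecreasing $\varphi$. By Khintchine's representation, a nonincreasing density is a mixture of uniform densities. That is, $f_j(p)=\int b^{-1}1_{\{p\le b\}}\,\pi_j(db)$ almost everywhere, for a probability measure $\pi_j$ on $(0,1]$. The definitions of cut-offs and adjusted $p$-values do not involve the $f_j$. It therefore suffices to prove the inequalities when
$$
\mu_j=\mu_j^0(\,\cdot\mid P_j\le b_j)
$$
for fixed $b_1,\ldots,b_m$. Put $a_j(\lambda)=G_{j,\lambda}(b_j)$. By Condition 2, $a_j(\lambda)\ge a_j(1)=b_j$.

Given $\mathcal F_\Lambda$, the $X_j$ with $j\in S$ are independent with laws $\mu_j(\cdot\mid Y_j<\Lambda)$. For a cut-off with countably many values this follows from independence. In general it follows by approximating $\Lambda$ from below, since $S_\lambda$ is left-continuous and these laws are continuous in $\lambda$ in total variation. By (1),
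$$
\mathrm P(P_{j|S}\le u\mid\mathcal F_\Lambda)=\frac{\mu_j^0(p_j\le u,\ P_j\le b_j\mid Y_j<\Lambda)}{a_j(\Lambda)}\le\min\Big\{1,\frac u{a_j(\Lambda)}\Big\},
$$
with equality for the carved $p$-values. By (F1), therefore,
$$
\mathrm E[\varphi(R_\Lambda)\mid\mathcal F_\Lambda]\le\mathrm E[\varphi(R^*_\Lambda)\mid\mathcal F_\Lambda]=V(S_\Lambda,a(\Lambda)). \tag{9}
$$
This proves the first relation.

Now use the time $t=-\log\lambda$. The function $\beta_j(\lambda)=\lambda a_j(\lambda)=\mu_j^0(P_j\le b_j,Y_j<\lambda)$ is nondecreasing and Lipschitz, and $\mathrm P(j\in S_\lambda)=\beta_j(\lambda)/b_j$. The hypotheses thus leave $S_\lambda$ independently, with hazard rates $\rho_j=\lambda\beta_j'(\lambda)/\beta_j(\lambda)\ge0$. Almost everywhere,
$$
\frac d{dt}\log a_j(e^{-t})=1-\rho_j,
$$
so Condition 2 says that $\rho_j\le1$.

Let $M_t=V(S_{e^{-t}},a(e^{-t}))$. By Dynkin's formula, $M_t-\int_0^tL_u\,du$ is a martingale, where the drift $L_t$ is the left-hand side of (7) at $A=S_{e^{-t}}$ and $a=a(e^{-t})$. Lemma 3 gives $L_t\le0$, so $M$ is a bounded right-continuous supermartingale. Cut-offs correspond to finite stopping times. Optional stopping and (9) give
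$$
\mathrm E\varphi(R^*_\Lambda)\le\mathrm E\varphi(R^*_{\Lambda'})\le M_0=\mathrm E\varphi(R_{\mathrm{BH}}).
$$

Finally, take $\varphi(R)=1_{\{i\in R\}}$ and $\Lambda<1$. If $b_i>\alpha$, Lemma 3 gives $L_t<0$ until $i$ is discarded. Hence
$$
\mathrm E\varphi(R^*_\Lambda)-M_0=\mathrm E\int_0^{-\log\Lambda}L_t\,dt<0.
$$
The assumption $\mathrm P(P_i>\alpha)>0$ means that $\pi_i$ gives positive mass to $(\alpha,1]$, so the inequality remains strict after mixing. ∎

## 7 Other procedures, and the role of the conditions

One might expect Theorem 1 to hold for any reasonable symmetric procedure in place of BH. For Bonferroni, a weaker statement is true.

**Proposition 1.** *Under Conditions 1 and 2, for every cut-off, all selection-adjusted $p$-values and every $i$,*
$$
\mathrm P(i\in S,\ P_{i|S}\le\alpha/|S|)\le\mathrm P(P_i\le\alpha/m).
$$

*Proof.* Repeat the proof of Theorem 1 with $V(A,a)=\min\{1,\alpha/(|A|a_i)\}$ if $i\in A$, and $V=0$ otherwise. We only need to check (7) when $i\in A$. If $|A|a_i<\alpha$, then $V(A)=1$ and no summand is positive. Otherwise the $i$th summand is $-V(A)$, and each of the others is at most $V(A)/(|A|-1)$. ∎

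The order $\preceq$ fails for Bonferroni. Under the global null, the conditional test of a single winner rejects with probability $\alpha$, which exceeds $1-(1-\alpha/m)^m$.

For Holm's procedure even Proposition 1 fails. Take $m=3$, select the two smallest $p$-values, and assume the global null. The expected number of rejections is $\alpha+\alpha^2/2$ for conditional Holm, and $\alpha+\alpha^2/3+5\alpha^3/18$ for ordinary Holm. The first is larger when $\alpha<3/5$. By continuity, conditional Holm is more powerful against three sufficiently weak, equal Gaussian effects.

Neither condition can simply be omitted. Condition 1 excludes conservative null $p$-values, for which conditioning can be very profitable (Zhao et al., 2019; Ellis et al., 2020). It also excludes filters that carry information missing from $P_j$ (Bourgon et al., 2010; Guo and Romano, 2017).

As for Condition 2, take $m=2$, $P_1\sim\mathcal U(0,3\alpha/4)$ and $P_2\sim\mathcal U(0,1/4)$, with $\alpha<1/16$. Discard the $p$-values in $(\alpha,1/4]$, so that $\lambda=3/4+\alpha$. With carved $p$-values, $H_1$ is rejected whenever $H_2$ is discarded, which has probability $1-4\alpha$. BH rejects $H_1$ with the smaller probability $(2+4\alpha)/3$. This gain comes from deliberately selecting the least promising hypotheses.

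## 8 A general recipe for dependent data

We now allow dependence and arbitrary selection rules, such as the lasso with a general design. Suppose the data have a sufficient statistic $T\in\mathbb R^d$ with Lebesgue density proportional to $\exp(\theta^{\mathsf T}t)h(t)$, $\theta\in\Theta$. The universe $U$ is countable, and $H_i$ states that $\theta_i=\eta_i^{\mathsf T}\theta\le0$ for a unit vector $\eta_i$. For each $i$, we assume that $\Theta$ contains points with $\theta_i=0$ and with $\theta_i>0$.

Put $Z_i=\eta_i^{\mathsf T}T$ and $W_i=T-Z_i\eta_i$. The law of the data given $W_i$ depends only on $\theta_i$. Write $\mathrm P_i^0(\cdot\mid W_i)$ for this law at $\theta_i=0$, and let $P_i$ be the corresponding upper-tail $p$-value of $Z_i$. This is the usual $p$-value, with no adjustment for selection.

Let $R$ be any procedure, possibly randomized, that rejects finitely many hypotheses. We say that $R'$ *improves* $R$ if $\mathrm E_\theta e(R')\le\mathrm E_\theta e(R)$ for every $\theta$ and every bounded loss $e$ that does not decrease when a true hypothesis is added to the rejected set, and does not increase when a false one is added. Such losses include those defining the FDR, the familywise error rate and false discovery exceedance, as well as the indicator of missing a given signal.

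The recipe revises one decision at a time. For finite $A\not\ni i$, let $c_i(W_i,A)$ be the smallest $c\in[0,1]$ with
$$
\mathrm P_i^0(P_i\le c,\ R\setminus\{i\}=A\mid W_i)=\mathrm P_i^0(R=A\cup\{i\}\mid W_i). \tag{10}
$$
It exists because the left-hand side is continuous in $c$. Let $R^{(i)}$ agree with $R$ outside $i$, and let it reject $H_i$ when $P_i\le c_i(W_i,R\setminus\{i\})$.

For a single test this is the conditional Neyman–Pearson argument (Matthes and Truax, 1967; Fithian et al., 2014). Calibration given $W_i$ is central to Fithian and Lei (2022), and Li and Dong (2026) use a related argument to remove randomization from monotone closed tests. Holding the other rejections fixed in (10) is what lets us treat all joint error rates at once.

**Theorem 2.**

(a) *$R^{(i)}$ improves $R$. Unless $R^{(i)}=R$ almost surely, it is strictly more likely to reject $H_i$ at every $\theta$ with $\theta_i>0$.*

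(b) *If $U$ is finite, $R$ is improved by a possibly randomized procedure $R^\dagger$ for which, almost surely and for all $i$,*
$$
i\in R^\dagger\iff P_i\le c_i^\dagger(W_i,R^\dagger\setminus\{i\})
$$
*for some functions $c_i^\dagger$.*

(c) *Let $R=\{i\in S\colon P_{i|S}\le\alpha/|S|\}$, where $S$ is any finite selection and the $P_{i|S}$ are valid given $S$. Then the non-randomized procedure*
$$
R^\sharp=\{i\in U\colon P_i\le\mathrm P_i^0(i\in R\mid W_i)\}
$$
*controls the familywise error rate at level $\alpha$, and is at least as likely as $R$ to reject each false hypothesis.*

*Proof.* (a) Condition on $W_i$, fix $A$, and write $c=c_i(W_i,A)$. Put
$$
\Delta_A=1_{\{R^{(i)}=A\cup\{i\}\}}-1_{\{R=A\cup\{i\}\}}.
$$
By (10), $\Delta_A$ has mean zero under $\mathrm P_i^0$. It is nonnegative if $P_i\le c$ and nonpositive otherwise. If $c\in\{0,1\}$, it therefore vanishes almost surely.

The conditional likelihood ratio of $\theta_i$ against 0 is proportional to $\exp(\theta_iZ_i)$. It can be written as $L(P_i)$, with $L$ strictly decreasing if $\theta_i>0$ and strictly increasing if $\theta_i<0$. For $0<c<1$,
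$$
\mathrm E_\theta[\Delta_A\mid W_i]=\mathrm E_i^0\big[\Delta_A\{L(P_i)-L(c)\}\mid W_i\big].
$$
Thus $\mathrm E_\theta\Delta_A$ has the sign of $\theta_i$, unless $\Delta_A=0$ almost surely. Both claims follow from
$$
\mathrm E_\theta e(R^{(i)})-\mathrm E_\theta e(R)=\sum_A\{e(A\cup\{i\})-e(A)\}\,\mathrm E_\theta\Delta_A.
$$

(b) By sufficiency, we may identify a procedure with its conditional probabilities $\mathrm P(R=A\mid T)$, $A\subseteq U$. These form a weak-$*$ compact subset of a finite product of $L^\infty$ spaces, on which every $\mathrm P_\theta(R=A)$ is continuous. The procedures that improve $R$ form a nonempty closed subset.

For each $i$, choose a parameter at which $H_i$ is false. Let $R^\dagger$ maximize, over the closed subset, the sum over $i$ of the probability of rejecting $H_i$ at the $i$th parameter. By (a), the revision of decision $i$ stays in the subset. It leaves the other summands unchanged, and strictly increases the $i$th unless it changes nothing. It must therefore change nothing, which is the claim.

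(c) Apply the argument of (a) to $1_{\{i\in R^\sharp\}}-1_{\{i\in R\}}$. It shows that $R^\sharp$ is at least as likely as $R$ to reject each false hypothesis, and at most as likely to reject each true one. Given $S$, the expected number of false rejections of $R$ is at most $\alpha$. The expected number for $R^\sharp$ is therefore at most $\alpha$ as well. ∎

The improvement in (a) is strict whenever, with positive probability, some $A$ and $A\cup\{i\}$ are both possible given $T$. This happens, for instance, when a different random split could alter the decision on $H_i$ alone.

Part (b) says that selection-adjusted $p$-values are never needed for unconditional error control. It suffices to compare unadjusted $p$-values with critical values that depend on the nuisance statistic and on the other rejections. The procedures of Holm and BH have this form.

Part (c) is most transparent when $P_{i|S}$ is uniform given $(S,W_i)$ at $\theta_i=0$, as for polyhedral $p$-values. Then $R^\sharp$ rejects $H_i$ when
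$$
P_i\le\alpha\,\mathrm E_i^0\Big[\frac{1_{\{i\in S\}}}{|S|\vee1}\Bigm|W_i\Big].
$$
Conditional Bonferroni is thus dominated by a weighted Bonferroni procedure on the whole universe. The selection algorithm serves only to calculate the weights.

## 9 Discussion

In the standard model for multiple testing, screening for promising hypotheses before BH does not pay. No choice of split fraction, cut-off or adjusted $p$-values recovers what the conditioning costs, and the better method is simply BH on all the data. When screening before BH does help, the explanation must lie outside this setting, for example in conservative nulls or in information that the original $p$-values ignore.

Theorem 1 does not cover dependent tests, adaptive versions of BH within $S$, or cut-offs chosen after inspecting the scores of the selected hypotheses. We do not know whether it extends to the last case for data splitting. Theorem 2 allows all three, but its improvements depend on the original procedure and may be expensive to compute.

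Finally, all our improvements give up error control conditional on $S$. Some regard that guarantee as a scientific goal in its own right (Neufeld et al., 2026). Under the conditions of Theorem 1, obtaining it by screening before BH costs power at every configuration of Gaussian effects.
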